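# A SHORT PROOF OF THE LOCAL CONVERGENCE OF SECANT-LIKE METHODS FOR NON-DIFFERENTIABLE OPERATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Argyros and Ren on the ball of convergence of a one-parameter family of secant-like methods in Banach spaces, under their ω-conditions on divided differences. The error of a step is computed at the intermediate node instead of at the current iterate, which removes the parameter from the estimate. The same proof yields a convergence criterion that does not involve the parameter. Two examples illustrate it.

*Mathematics Subject Classification.* 65J15, 47J25.

*Key words and phrases.* secant-like method, divided difference, non-differentiable operator, ball of convergence.

## 1. Introduction

Let $X$ and $Y$ be Banach spaces, let $\Omega\subseteq X$ be non-empty, open and convex, and let $F:\Omega\to Y$. Our subject is the iterative computation of a solution $x^\star$ of

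$$F(x)=0. \tag{1.1}$$

When $F$ has no derivative, Newton's method is unavailable. A common substitute for the derivative is a divided difference with distinct nodes $u,v\in\Omega$, that is, a bounded linear operator $[u,v;F]:X\to Y$ satisfying

$$[u,v;F](u-v)=F(u)-F(v). \tag{1.2}$$

Hernández and Rubio [4] studied the secant-like methods

$$\begin{cases} y_n=\lambda x_n+(1-\lambda)x_{n-1},\\ x_{n+1}=x_n-[y_n,x_n;F]^{-1}F(x_n),\qquad n\ge 0,\end{cases} \tag{1.3}$$

started from $x_{-1},x_0\in\Omega$. We take $\lambda\in[0,1)$. The choice $\lambda=0$ gives the Secant method.

In [5], the same authors obtained a ball of convergence for non-differentiable $F$. Their idea was to replace $F'(x^\star)$ by $[x^\star,\widehat x;F]$, where $\widehat x$ is an auxiliary point. Argyros and Ren [1, Theorem 2.2] enlarged this ball by combining two ω-conditions in affine invariant form.

The simplest earlier proof of that theorem known to us is the one in [1], which is already elementary. It follows the standard pattern for generalized Newton methods (see [2, Section 14.1] and [6]): a bound on the inverse operator is multiplied by the linearization error at $x_n$. This leads to a comparison of $[y_n,x_n;F]$ with $[x_n,x^\star;F]$. Both nodes change, so the distance $\|y_n-x_n\|$ must be estimated, and $\lambda$ is carried through the computation.

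In this paper we compute the error at $y_n$, and so compare $[y_n,x_n;F]$ with $[y_n,x^\star;F]$. Only one node changes. The estimate of $\|y_n-x_n\|$ disappears, and a step is handled by one identity and one line of inequalities, in which $\lambda$ does not occur. We also need no preliminary lemma on norms of inverses and no intermediate radius. The only outside fact used is that a bounded operator $A$ on $X$ with $\|I-A\|<1$ is invertible.

The symmetry of a secant step in its two nodes is classical, as is the comparison of divided differences with a common node. Both underlie the usual error formula for the Secant method; see, for instance, [7]. Our contribution is to observe that they shorten the proof of the theorem in [1] and at the same time relax its condition on the radius.

Section 2 contains the proof and its consequences. Section 3 gives the examples.

## 2. Simplified local convergence analysis of method (1.3)

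We write $B(x,r)$ and $\overline B(x,r)$ for open and closed balls. A divided difference is assumed to be given for every ordered pair of distinct points of $\Omega$. Let $\omega_0,\overline\omega:[0,\infty)^2\to[0,\infty)$ be continuous and non-decreasing in each variable. The hypotheses of [1] are the following.

**(C1)** The points $x^\star,\widehat x\in\Omega$ satisfy $F(x^\star)=0$ and $\delta=\|\widehat x-x^\star\|>0$, and $L=[x^\star,\widehat x;F]$ is invertible.

**(C2)** For all $x\ne y$ in $\Omega$,
$$\|L^{-1}([x,y;F]-L)\|\le\omega_0(\|x-x^\star\|,\|y-\widehat x\|).$$

**(C3)** The number $r_0=\sup\{t\ge0:\omega_0(t,\delta+t)<1\}$ is positive and finite, and for all $x\ne y$ and $u\ne v$ in $\Omega_0=\Omega\cap B(x^\star,r_0)$,
$$\|L^{-1}([x,y;F]-[u,v;F])\|\le\overline\omega(\|x-u\|,\|y-v\|).$$

**(C4)** The equation $h(t)=1$ has a smallest positive root $\overline R$, where
$$h(t)=\omega_0(t,\delta+t)+\overline\omega(2(1-\lambda)t,t).$$

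**(C5)** $B(x^\star,\overline R)\subseteq\Omega$ and $\omega_0(\overline R,\delta+\overline R)<1$.

As usual, the iteration stops if $F(x_n)=0$ for some $n\ge0$, and we then set $x_m=x_n$ for $m>n$. This convention is tacit in [1], since the nodes coincide after an exact solution has been reached.

**Theorem 2.1** (Argyros and Ren [1, Theorem 2.2]). *Let $\lambda\in[0,1)$ and assume* (C1)–(C5). *For any distinct $x_{-1},x_0\in B(x^\star,\overline R)$, the sequence* (1.3) *is well defined and converges to $x^\star$.*

*Proof.* Replacing $F$ by $L^{-1}F$ and translating the origin affect neither the hypotheses nor the method, so let $L=I$ and $x^\star=0$. Put

$$r=\max\{\|x_{-1}\|,\|x_0\|\},\quad D=\overline B(0,r),\quad a=\omega_0(r,\delta+r),\quad b=\overline\omega(0,r).$$

We have $0<r<\overline R$, and $\overline R\le r_0$ by (C5). As $h$ is non-decreasing, (C4) and (C5) give

$$a+b\le h(r)<1\qquad\text{and}\qquad D\subseteq\Omega_0. \tag{2.1}$$

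By (C2), every divided difference with nodes in $D$ lies within distance $a<1$ of $I$, and is therefore invertible. Hence, by (1.2), the only zero of $F$ in $D$ is $0$.

Suppose that $x_{n-1}$ and $x_n$ are distinct points of $D$, as they are for $n=0$. If $F(x_n)=0$, then $x_n=0$ and we are done. Otherwise, since $y_n\in D\setminus\{x_n\}$, the operator $A=[y_n,x_n;F]$ is invertible, so $x_{n+1}$ is defined and differs from $x_n$. By (1.3) and (1.2),

$$Ax_{n+1}=Ax_n-F(x_n)=Ay_n-F(y_n)=\big([y_n,x_n;F]-[y_n,0;F]\big)y_n, \tag{2.2}$$

where the last expression is read as $0$ if $y_n=0$. From $\|I-A\|\le a$ and (C3) we get

$$(1-a)\|x_{n+1}\|\le\|Ax_{n+1}\|\le b\|y_n\|\le b\max\{\|x_{n-1}\|,\|x_n\|\}. \tag{2.3}$$

Since $q=b/(1-a)<1$, it follows that $x_{n+1}\in D$. By induction, the sequence is well defined and $\|x_n\|\le q^{\lceil n/2\rceil}r$ for $n\ge1$. Thus $x_n\to0$. $\square$

*Remark 2.2.* (a) The normalization $L=I$ is an instance of affine invariance [3]. The continuity of $\omega_0$ and $\overline\omega$ was not used.

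(b) The one-step bound [1, (2.12)] is not part of the theorem and was not needed, but it also follows from (2.2). For $x_n\ne0$, the second member of (2.2) equals $(A-[x_n,0;F])x_n$, and $\|y_n-x_n\|\le2(1-\lambda)r$. So (C3) gives, in the original coordinates,

$$\|x_{n+1}-x^\star\|\le\frac{\overline\omega(2(1-\lambda)r,r)}{1-\omega_0(r,\delta+r)}\,\|x_n-x^\star\|.$$

The factor is less than $1$ because $h(r)<1$.

The proof also yields a ball that serves the whole family at once.

**Proposition 2.3.** *Assume* (C1)–(C3), *and let $r>0$ satisfy $\overline B(x^\star,r)\subseteq\Omega_0$ and*

$$\omega_0(r,\delta+r)+\overline\omega(0,r)<1. \tag{2.4}$$

*Then, for every $\lambda\in[0,1)$ and any distinct $x_{-1},x_0\in\overline B(x^\star,r)$, the sequence* (1.3) *is well defined and converges to $x^\star$, with*

$$\|x_n-x^\star\|\le\left(\frac{\overline\omega(0,r)}{1-\omega_0(r,\delta+r)}\right)^{\lceil n/2\rceil}r,\qquad n\ge1.$$

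*Proof.* Normalize as before, and define $D$, $a$ and $b$ using the given $r$. After (2.1), the proof of Theorem 2.1 uses only (C1)–(C3), the inequality $a+b<1$, and $x_{-1},x_0\in D\subseteq\Omega_0$. All of these are now assumed. $\square$

*Remark 2.4.* Under (C1)–(C5), every $r\in(0,\overline R)$ is admissible in Proposition 2.3, as (2.1) shows. The proposition therefore covers all starting points allowed in [1].

## 3. Numerical examples

The first example shows that Proposition 2.3 can give a strictly larger ball than Theorem 2.1. The second shows that it can give the largest ball common to all $\lambda$.

**Example 3.1.** On $\Omega=(-1,1)^3$, with the maximum norm, consider

$$F(u)=\Big(e^{u_1}-1,\ \tfrac{e-1}{2}u_2^2+u_2,\ u_3+\tfrac1{10}|u_3|\Big)^T,$$

with $x^\star=0$, $\widehat x=(0,0,0.01)$ and $\delta=0.01$. According to [1, Example 3.1], the coordinatewise divided differences satisfy (C1)–(C3) with

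$$\omega_0(s,t)=\tfrac{e-1}{2}(s+t)+\tfrac2{11},\qquad \overline\omega(s,t)=\tfrac e2(s+t)+\tfrac2{11},\qquad r_0\approx0.4712.$$

Condition (2.4) becomes $r<\rho$, where

$$\rho=\frac{\frac7{11}-\frac{e-1}{2}\delta}{\frac32e-1},\qquad\text{whereas}\qquad \overline R=\frac{\frac7{11}-\frac{e-1}{2}\delta}{(\frac52-\lambda)e-1}.$$

Since $B(x^\star,\rho)\subseteq\Omega_0$, method (1.3) converges from any two distinct points of $B(x^\star,\rho)$. We have $\rho>\overline R$ for all $\lambda\in[0,1)$; see Table 1.

TABLE 1. The radii $\overline R$ and $\rho$ in Example 3.1

| $\lambda$ | $\overline R$ | $\rho$ |
|---|---|---|
| 0 | 0.1083 | 0.2040 |
| 0.4 | 0.1333 | 0.2040 |
| 0.8 | 0.1734 | 0.2040 |
| 0.99 | 0.2022 | 0.2040 |

**Example 3.2.** Let $F(x)=x-x|x|$ on $\Omega=\mathbb R$, with $x^\star=0$ and $\widehat x=\delta\in(0,\frac12)$. Here $L=1-\delta$, and $F'(x)=1-2|x|$ has Lipschitz constant $2$. Hence (C1)–(C3) hold with

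$$\omega_0(s,t)=\overline\omega(s,t)=\frac{s+t}{1-\delta},\qquad r_0=\frac{1-2\delta}{2}.$$

Theorem 2.1 gives the radius $\overline R=(1-2\delta)/(5-2\lambda)$, while Proposition 2.3 admits every positive $r<(1-2\delta)/3$. The iterates do not depend on $\delta$. Letting $\delta\to0$, we obtain convergence from any two distinct points of $B(0,\frac13)$, for every $\lambda\in[0,1)$.

No larger open ball centered at $0$ has this property. Indeed, let $\lambda\in(\frac12,1)$ and $t=1/(4\lambda-1)$, and start from $x_{-1}=-t$, $x_0=t$. Then

$$y_0=(2\lambda-1)t,\qquad [y_0,x_0;F]=1-2\lambda t=(2\lambda-1)t,\qquad F(x_0)=2(2\lambda-1)t^2,$$

so $x_1=-t$. Since $F$ is odd, the iterates alternate between $t$ and $-t$. Finally, $t\to\frac13$ as $\lambda\to1$.
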